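\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\XX}{{\mathcal X}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\dotex}{{\frac{d}{dt}}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ee}{{\mathbf e}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Symmetry is necessary and sufficient for universal memoryless observers of driftless and positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer is memoryless if its only state is the estimate, so that it solves no Riccati equation. We call it universal if it converges locally and exponentially around every observable periodic trajectory, under arbitrary switching of the inputs and of a full family of sensors. For two classes of systems of dimension at least three we determine when such an observer exists. No symmetry is assumed. A controllable driftless system with complete vector fields has one if and only if these fields come from a transitive Lie group action with compact stabilizers. The linear systems which preserve a proper convex cone, and create no mass beyond a known inflow, have one for every choice of the mass functional if and only if the cone is homogeneous and self-dual. On such a cone we give an explicit symmetry-preserving observer. It stays in the cone and converges from every interior initial estimate along every bounded detectable trajectory. Up to a scalar gain, it is the only universal and globally convergent observer whose correction is linear in the output error and independent of the dynamics. The examples are a car with and without a trailer, a chemical reactor and an open quantum system.
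\end{abstract}

\section{Introduction}

A symmetry-preserving observer, in the sense of Bonnabel, Martin and Rouchon~\cite{BMR}, adds to a copy of the system a static correction which is unchanged by a transformation group. It has no state other than the estimate. Yet on several physical examples it converges along large families of time-varying trajectories, a task usually left to the Riccati equation of a Kalman filter. The general theory of~\cite{BMR} describes all invariant corrections, but away from equilibria it does not select a convergent one. Its conclusion lists three expectations, supported by examples only. The estimate should inherit constraints such as positivity. A sufficient amount of symmetry should give convergence around every trajectory. The global behavior should be better than that of a Luenberger observer. Two questions lie behind this list. How much symmetry is sufficient? And could the same performance be obtained without symmetry?

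We answer both questions for two classes of systems, modeled on the car and on the chemical reactor of~\cite{BMR}. We start from a requirement which mentions no group: the observer must converge locally and exponentially around every observable periodic trajectory, however the inputs and sensors are switched. We call such an observer \emph{universal}. In dimension $n\ge3$ the results are the following.
\begin{itemize}
\item If a controllable system which is able to stop has a universal observer, its flows do not expand a certain field of inner products, and the gain at rest is a gradient (theorem~\ref{metric:thm}).
\item A controllable driftless system with complete vector fields has a universal observer exactly when these fields come from a transitive group action with compact stabilizers (theorem~\ref{driftless:thm}).
\item Consider the linear systems which preserve a proper cone $K$ and do not increase a mass functional $m$, apart from a known inflow. A universal observer exists for every $m$ exactly when $K$ is a symmetric cone (theorem~\ref{cone:thm}). Thus local convergence alone forces a transitive symmetry group. A transitive group is however not enough: the cone must also be self-dual.
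\item On a symmetric cone there is an explicit invariant observer which preserves positivity and converges globally along every bounded detectable trajectory, for every positive value of its scalar gain (theorem~\ref{global:thm}). Among corrections which are linear in the output error and independent of the dynamics, universality and global convergence determine it up to a scalar factor (theorem~\ref{unique:thm}). A gain which does not depend on the estimate is never universal on a cone.
\end{itemize}
The necessity statements use the whole family of inputs and sensors. They do not exclude a memoryless observer for one fixed sensor or one fixed plant.

Section~\ref{theory:sec} contains the definitions and the proofs. Its longest part, subsections~\ref{cut:sec} and~\ref{necessity:sec}, recovers the symmetry group of a cone from the existence of observers. Section~\ref{examples:sec} treats three examples.

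Earlier converse results~\cite{vanGoorMahony,LiuShen} start from an exact algebraic property of the error equation, whereas we start from convergence. In~\cite{SanfelicePraly} necessary conditions are derived for an observer which contracts a given Riemannian distance; here the existence of the metric is a conclusion. For sufficiency, observers for systems which act by isometries go back to~\cite{Celle}, and gradient observers on groups are studied in~\cite{Lageman}. The invariant Kalman filter~\cite{BarrauBonnabel} is locally convergent around all uniformly observable trajectories of a large class of systems on groups, but it uses a Riccati equation. For positive observers see~\cite{Ohlin} (linear gains), \cite{BAS} (contraction of the Hilbert metric) and~\cite{ChavesSontag} (relative entropy for time-invariant reaction networks). Our explicit observer is a continuous-time form of dynamic mirror descent~\cite{HallWillett} with the exponentiated gradient of~\cite{Tsuda}, and its dissipation inequality is of the kind used there. Metrics which decrease under stochastic maps were classified on the simplex in~\cite{Cencov} and on matrices in~\cite{Petz}. Related characterizations of the state spaces of Jordan algebras are studied in~\cite{Harremoes,BarnumHilgert}.

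\section{Universal observers and symmetries}\label{theory:sec}

\subsection{Basic assumptions}

Let $\XX$ be a connected smooth manifold of dimension $n$, and consider
\begin{equation}\label{sys:eq}
 \dotex x=f(x,u),\qquad y=c(x),\qquad u\in\UU,\quad c\in\CC .
\end{equation}
Each $f(\cdot,u)$ is a smooth vector field. The input $u(t)$ and the sensor $c(t)$ are known and piecewise constant. We assume:
\begin{itemize}
\item[(A1)] the system can stop, i.e., $f(\cdot,u_0)=0$ for some $u_0\in\UU$;
\item[(A2)] every state can be steered to every other state;
\item[(A3)] $\CC$ is a vector space of smooth real functions whose differentials span each cotangent space.
\end{itemize}
The choice $c=0$ means that no measurement is available.

\begin{defn}
Following~\cite{BMR}, a (memoryless) \emph{pre-observer} is a system $\dotex\hat x=F(\hat x,u,c,y)$ on $\XX$, smooth in $(\hat x,y)$, such that $F(x,u,c,c(x))=f(x,u)$. Its \emph{gain} is the tangent vector $L(x,u,c)=\partial_yF(x,u,c,c(x))$.
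\end{defn}

No invariance, and no regularity in $(u,c)$, is required of $F$. Differentiating the defining identity shows that the linearization around $\hat x=x(t)$ reads, in coordinates,
\begin{equation}\label{lin:eq}
 \dotex\xi=\bigl(\partial_xf(x,u)-L(x,u,c)\,dc(x)\bigr)\xi .
\end{equation}
An \emph{arc} is a trajectory of~\eqref{sys:eq} on a bounded interval, together with its input and sensor. Its \emph{transition map} $M$ is that of~\eqref{lin:eq}. If $c=0$, then $M$ is the differential $\Phi$ of the flow of the system. A \emph{loop} is an arc which returns to its initial state. It is \emph{observable} if $dc(x(t))\Phi(t)v\equiv0$ implies $v=0$.

\begin{defn}
A pre-observer is a \emph{universal observer} if the transition map of every observable loop has spectral radius less than~$1$.
\end{defn}

This is local exponential convergence around the periodic trajectory which repeats the loop. The rate and the region of attraction may depend on the loop.

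\subsection{Convergence produces a metric}

For an inner product $g_x$ on $T_x\XX$ we write $g_x(v)=g_x(v,v)$. We denote by $P_x:T^*_x\XX\to T_x\XX$ its inverse, and by $g_x^*(a)=a(P_xa)$ the dual form. A field of inner products is \emph{non-expansive} if $g_{x'}(\Phi v)\le g_x(v)$ along every trajectory from $x$ to $x'$.

\begin{thm}\label{metric:thm}
Assume (A1)--(A3) and $n\ge3$. If $F$ is a universal observer, there is a non-expansive field of inner products (with no regularity asserted) such that $L(x,u_0,c)$ is a positive multiple of $P_x\,dc(x)$ whenever $dc(x)\ne0$. Conversely, if a smooth Riemannian metric is non-expansive, then for every $\gamma>0$ the observer
\begin{equation}\label{grad:eq}
 \dotex\hat x=f(\hat x,u)+\gamma\,\bigl(y-c(\hat x)\bigr)P_{\hat x}\,dc(\hat x)
\end{equation}
is universal.
\end{thm}

The proof combines a classical trace argument of Burnside, the extremal norm of~\cite{RotaStrang}, and the Blaschke--Kakutani theorem~\cite{Kakutani,James}: \emph{a real normed space of finite dimension at least three is Euclidean if each of its hyperplanes is the range of a projection of norm one.}

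\begin{IEEEproof}
A \emph{pause} at $x$ is a loop with constant input $u_0$ and constant sensor $c$. If it lasts a time $t$, its transition map is $\exp(-tL\,dc)$, with $L=L(x,u_0,c)$.

\emph{a) The loops at a point form a bounded semigroup.} Fix $x_0$, and let $S$ be the semigroup of transition maps of loops at $x_0$. Any loop becomes observable if we append $n$ pauses of length $\varepsilon$ with independent differentials $dc_i$. Letting $\varepsilon\to0$, we see that each $M\in S$ has spectral radius at most $1$. Hence $|\tr M|\le n$.

Suppose $S$ has a proper nonzero invariant subspace $W$. Choose sensors whose differentials form a basis and none of which vanishes on $W$. Invariance under pauses gives $L(x_0,u_0,c_i)\in W$. The observable loop made of these $n$ pauses then acts as the identity on $T_{x_0}\XX/W$, which contradicts universality. So the unital algebra $\mathcal A$ spanned by $S$ is irreducible.

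The elements $N\in\mathcal A$ such that $\tr(NM)=0$ for all $M\in\mathcal A$ form an ideal. They satisfy $\tr N^k=0$ for $k\ge1$, so this ideal is nil, hence nilpotent, hence zero by irreducibility. If $M_j\in S$ is a basis of $\mathcal A$, the numbers $\tr(MM_j)$ are therefore linear coordinates on $\mathcal A$. They are bounded on $S$, so $S$ is bounded.

\emph{b) An extremal norm.} Take any norm $|\cdot|$ on $T_{x_0}\XX$ and set
\[
 \|v\|_x=\sup\{|Mv| : M \text{ is the transition map of an arc from $x$ to $x_0$}\}.
\]
Such arcs exist by (A2). There is also an arc from $x_0$ to $x$, with an invertible transition map $M_0$, and $MM_0\in S$. So the supremum is finite and defines a norm. By concatenation, every transition map has norm at most $1$ for these norms.

\emph{c) The norm is Euclidean.} Let $dc(x)\ne0$ and $L=L(x,u_0,c)$. Complete $dc$ to a basis and consider the corresponding $n$ pauses. If $L$ were zero, this observable loop would fix a nonzero vector annihilated by the other $n-1$ covectors. Thus $L\ne0$. Since $\exp(-tL\,dc)$ is bounded for $t\ge0$, we have $dc(L)>0$. Its limit $I-L\,dc/dc(L)$ is a projection of norm one onto $\ker dc$. By (A3) this applies to every hyperplane, so $\|v\|_x^2=g_x(v)$ for an inner product $g_x$. A projection of norm one is then orthogonal, so $L$ is a positive multiple of $P_x\,dc$. The arcs with $c=0$ show that $g$ is non-expansive.

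\emph{d) Converse.} For~\eqref{grad:eq}, equation~\eqref{lin:eq} gives $\dotex g_x(\xi)\le-2\gamma\,dc(\xi)^2$. If $g_x(\xi)$ does not decrease over a loop, then $dc(\xi)\equiv0$ and $\xi(t)=\Phi(t)\xi(0)$. On an observable loop this forces $\xi(0)=0$. So the transition map is a strict contraction.
\end{IEEEproof}

\subsection{Characterization for driftless systems}

\begin{thm}\label{driftless:thm}
Let $f(x,u)=\sum_{i=1}^ku_if_i(x)$, $u\in\RR^k$, with complete vector fields $f_i$. Assume (A2), (A3) and $n\ge3$. A universal observer exists if and only if the $f_i$ are infinitesimal generators of a transitive action of a Lie group $G$ on $\XX$ with compact stabilizers.
\end{thm}

\begin{IEEEproof}
Such an action preserves a smooth Riemannian metric, so theorem~\ref{metric:thm} gives a universal observer.

Conversely, let $g$ be given by theorem~\ref{metric:thm}. The flows of $f_i$ and of $-f_i$ are both non-expansive, so they preserve $g$. They generate a transitive group $\Gamma$ of diffeomorphisms. By the orbit theorem~\cite{Sussmann}, the fields $\varphi_*f_i$, $\varphi\in\Gamma$, span each tangent space. Choose $n$ of them which are independent at $x$, and let $\varphi_t\in\Gamma$ be the composition of their flows for times $t=(t_1,\dots,t_n)$. The map $t\mapsto\varphi_t(x)$ is a local diffeomorphism, and $g_{\varphi_t(x)}$ is the image of $g_x$ by $D\varphi_t(x)$. So $g$ is smooth. By the Myers--Steenrod theorem~\cite[Ch.~VI]{KobayashiNomizu}, its isometry group $G$ is a Lie transformation group with compact stabilizers. It contains $\Gamma$.
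\end{IEEEproof}

Extend the input space to the Lie algebra of $G$, with the adjoint action, and let $G$ act on sensors by composition. Then the system and the observer~\eqref{grad:eq} are invariant in the sense of~\cite{BMR}. So if there is any universal observer, there is a symmetry-preserving one.

\subsection{Characterization for positive systems}

The previous proof relies on time reversal, which is not available for a chemical reactor. The symmetry of positive systems has to be found in another way.

Let $V$ be a real vector space of dimension $n$. Let $K\subset V$ be a \emph{proper cone}: closed, convex, containing no line, with nonempty interior. Let $K^*$ be its dual cone. We write $\le$ for the orders they define. A \emph{mass functional} is an element $m\in\intr K^*$. Let $\UU_m$ be the set of $(A,b)$ such that
\[
 \exp(tA)K\subset K\ \text{ for } t\ge0,\qquad m\circ A\le0,\qquad b\in K .
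\]
We denote by $\Sigma_m$ the system
\begin{equation}\label{pos:eq}
 \dotex x=Ax+b,\qquad y=c(x),\qquad x\in\intr K,\quad (A,b)\in\UU_m,\quad c\in V^* .
\end{equation}
For $K=\RR^n_+$ it describes first-order reactions with known time-varying rates, outflows and inflows; the $m_i$ are the molar masses. Assumptions (A1) and (A3) are clear. For (A2), use $A=-I$ until the state lies below the target, then an inflow.

The cone $K$ is \emph{homogeneous} if its linear automorphisms act transitively on $\intr K$. It is \emph{symmetric} if it is also self-dual for some inner product. The symmetric cones are the products of half-lines, Lorentz cones, cones of positive semidefinite real, complex or quaternionic matrices, and copies of one exceptional cone~\cite{FarautKoranyi}.

\begin{thm}\label{cone:thm}
Let $K$ be a proper cone of dimension $n\ge3$. The system $\Sigma_m$ has a universal observer for every mass functional $m$ if and only if $K$ is symmetric.
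\end{thm}

The observers for different $m$ are not assumed to be related, nor to keep the estimate in $K$. Necessity is proved in the next two subsections, and sufficiency in subsection~\ref{method:sec}.

\subsection{Cuts}\label{cut:sec}

A \emph{pair} is an element $(x,m)$ of $\intr K\times\intr K^*$.

\begin{defn}
A \emph{cut} of the pair $(x,m)$ is an element $(q,e)\in V\times V^*$ with $0\le q\le x$ and $0\le e\le m$. Its \emph{defect} is
\[
 \delta=(m-e)(q)+e(x-q)\ge0 .
\]
It is \emph{exact} if $\delta=0$, i.e., if $m(q)=e(q)=e(x)$. This common value is its \emph{mass}.
\end{defn}

Define
\begin{equation}\label{lambda:eq}
 \lambda(x,m)=\min\Bigl\{\frac{a(x)\,m(z)}{a(z)} : z\in K,\ a\in K^*,\ a(z)>0\Bigr\}.
\end{equation}
The minimum is attained and positive, since $K$ and $K^*$ have compact bases. The function $\lambda$ is nondecreasing and homogeneous of degree one in each argument. If $(z,a)$ is a minimizer, then $q=\lambda z/m(z)\le x$ and $e=\lambda a/a(x)\le m$, and $(q,e)$ is an exact cut of mass $\lambda$. Conversely, an exact cut of mass $\lambda$ is a minimizer. We call these cuts \emph{minimal}.

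If $n\ge2$, a minimal cut has $q\ne x$. Otherwise $m(x)=\lambda$, so for each $z\in K$ the element $m(z)x-\lambda z$ of $K$ has zero mass, and $K$ is a ray.

\begin{lem}\label{sandwich:lem}
Let $n\ge3$, and suppose $\Sigma_m$ has a universal observer. After multiplication by a constant, the inner products of theorem~\ref{metric:thm} satisfy
\begin{equation}\label{H:eq}
 g_x(q)\le m(q),\qquad g^*_x(e)\le e(x)\qquad\text{for every cut $(q,e)$ of $(x,m)$.}
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\Phi$ be a finite product of maps $\exp(tA)$ with $(A,0)\in\UU_m$ and $t\ge0$. If $\Phi x\le x'$, then $g_{x'}(\Phi v)\le g_x(v)$, since an inflow leads from $\Phi x$ to $x'$.

Let $z\in K$ and $a\in K^*$ be nonzero, with $m(z)=1$ and $a\le m$. Let $\kappa\le1$ be the maximum of $a$ on $K\cap\{m=1\}$, attained at $z_1$. Then
\[
 a(\cdot)z=\kappa\,\Pi_2\Pi_1,\qquad \Pi_1=a(\cdot)z_1/\kappa,\qquad \Pi_2=m(\cdot)z .
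\]
Each $\Pi_i$ is a projection which preserves $K$ and does not increase $m$. So $(\Pi_i-I,0)\in\UU_m$, and $\exp t(\Pi_i-I)\to\Pi_i$. Hence $a(\cdot)z$ is a limit of products $\Phi_k$ as above. Suppose $a(x)z\le x'$ with $x,x'\in\intr K$. For $0<\theta<1$ and large $k$ we have $\theta\Phi_kx\le x'$, and $\theta\Phi_k$ is again such a product. In the limit $a(v)^2g_{x'}(z)\le g_x(v)$ for all $v$, that is,
\begin{equation}\label{rankone:eq}
 g^*_x(a)\,g_{x'}(z)\le1 .
\end{equation}

For $\mu>0$ let $\chi(\mu)$ be the supremum of $g_x^*(a)$ over all $x\in\intr K$ and $0\le a\le m$ with $a(x)=\mu$. Apply~\eqref{rankone:eq} with $z=q/\mu$. We find that $\chi(\mu)$ is finite, and that $g_x(q)\le\mu^2/\chi(\mu)$ whenever $0\le q\le x$ and $m(q)=\mu$. For an exact cut of mass $\mu$ this gives
\[
 \mu^2=e(q)^2\le g_x^*(e)\,g_x(q)\le\mu^2 .
\]
Equality holds throughout, so $P_xe=(\chi(\mu)/\mu)\,q$.

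Take a minimal cut $(q,e)$ of $(x,m)$ for some $x$, and put $p=x-q$. The vectors $p$ and $q$ are independent, since $p\neq0$ and $e(p)=0<e(q)$. For $\alpha,\beta>0$ and $x'=\alpha p+\beta q$, the pair $(x',m)$ has the exact cuts $(\beta q,e)$, $(\alpha p,m-e)$ and $(x',m)$. By linearity of $P_{x'}$, the ratio $\chi(\mu)/\mu$ takes the same value at $\alpha m(p)$ and at $\beta m(q)$. It is therefore constant, and we scale $g$ to make it~$1$.
\end{IEEEproof}

Expanding the square, \eqref{H:eq} gives $g_x(q-P_xe)\le\delta$ for every cut. In particular
\begin{equation}\label{exact:eq}
 P_xe=q\ \text{ for every exact cut},\qquad P_xm=x .
\end{equation}
The gain at rest for the sensor $c=m$ is thus a positive multiple of $x$. \emph{So no observer whose gain is independent of the estimate is universal for $\Sigma_m$.}

For two cuts of the same pair, the Cauchy--Schwarz inequality gives $|e_1(q_2)-e_1(P_xe_2)|\le\sqrt{m(x)\delta_2}$. Since $P_x$ is symmetric,
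\begin{equation}\label{R:eq}
 |e_1(q_2)-e_2(q_1)|\le\sqrt{m(x)}\,\bigl(\sqrt{\delta_1}+\sqrt{\delta_2}\bigr).
\end{equation}
We call a proper cone, of any dimension, \emph{reciprocal} if~\eqref{R:eq} holds for all its pairs and cuts. This property no longer involves the metric, and it will pass to cones of lower dimension.

\subsection{Recovering the symmetry}\label{necessity:sec}

A cut $(q,e)$ defines a curve of pairs through $(x,m)$:
\[
 x_\tau=(x-q)+\tau q,\qquad m_\tau=(m-e)+e/\tau,\qquad\tau>0 .
\]
On the orthant, for an exact cut, this is a change of unit for some of the species. On a general cone we do not know that it comes from an automorphism. We show that $\lambda$ behaves as if it did.

\begin{defn}
A function $\Lambda$ from pairs to $(0,\infty)$ is \emph{steady} if, for some constant $\mu_0\ge0$:
\begin{itemize}
\item[(S1)] $\Lambda(x',m')\le\kappa^2\Lambda(x,m)$ whenever $\kappa\ge1$, $x'\le\kappa x$ and $m'\le\kappa m$;
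\item[(S2)] $|\Lambda(x_\tau,m_\tau)-\Lambda(x,m)|\le(\tau+1/\tau)\sqrt{(\mu_0+m(x))\,\delta}$ for every cut and every $\tau>0$.
\end{itemize}
\end{defn}

A steady function is locally Lipschitz by (S1). It is constant along the curve of every exact cut by (S2). We write $\ri$ for the relative interior.

\begin{lem}\label{steady:lem}
Let $K$ be reciprocal. Then $\lambda$ is steady. Suppose moreover that $\dim K\ge2$ and that $(w,e)$ is a minimal cut of $(x,m)$. Put $p=x-w$, $h=m-e$ and $Q=\{a\in K^*:a(w)=0\}$. Then $h$ vanishes on $K$ only along the ray of $w$, $h\in\ri Q$, and $a(p)>0$ for every nonzero $a\in Q$.
\end{lem}

\begin{IEEEproof}
Property (S1) is clear. Let $(q,e)$ be a cut, and let $\tau$ be a point of differentiability of $\tau\mapsto\lambda(x_\tau,m_\tau)$. Let $(q_1,e_1)$ be a minimal cut of $(x_\tau,m_\tau)$. The function $s\mapsto e_1(x_s)m_s(q_1)/e_1(q_1)$ lies above $\lambda(x_s,m_s)$ and touches it at $s=\tau$. Hence
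\[
 \frac{d}{d\tau}\lambda(x_\tau,m_\tau)=\frac1\tau\Bigl(e_1(\tau q)-\frac e\tau(q_1)\Bigr).
\]
Put $\bar\tau=\max(\tau,1/\tau)$. Then $(\tau q,e/\tau)$ is a cut of $(x_\tau,m_\tau)$ with defect at most $\bar\tau\delta$, and $m_\tau(x_\tau)\le\bar\tau\,m(x)$. By~\eqref{R:eq} the derivative is at most $(\bar\tau/\tau)\sqrt{m(x)\delta}$ in absolute value. Integration gives (S2) with $\mu_0=0$.

Along the curve of the minimal cut $(w,e)$, the value $\lambda=m(w)$ is therefore constant:
\[
 \bigl(a(p)+\tau a(w)\bigr)\bigl(h(z)+e(z)/\tau\bigr)\ge\lambda\,a(z)\qquad(a\in K^*,\ z\in K,\ \tau>0).
\]
Let $\tau\to\infty$. If $h(z)=0$, we get $e(z)w-\lambda z\in K$. This vector has zero mass, so $z$ is on the ray of $w$. If $a\in Q$, we get $a(p)h\ge\lambda a$. So $a(p)>0$ for $a\neq0$, and $h$ dominates a positive multiple of each element of $Q$. The latter means that $h\in\ri Q$.
\end{IEEEproof}

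The next lemma is the main step. It transports a minimal cut from one mass functional to all the others. Its use of limits along the curves is modeled on Hopf's argument in ergodic theory.

\begin{lem}\label{transport:lem}
Let $K$ be reciprocal and $\Lambda$ steady. Let $(w,e_0)$ be a minimal cut, of mass $\mu$, of a pair $(x_0,m_0)$. There is a concave function $\Theta:\intr K^*\to\RR$, tending to $-\infty$ at every boundary point, with the following property. If $x$ is a supergradient of $\Theta$ at $m$, then $(x,m)$ is a pair,
\[
 m(x)=m_0(x_0),\qquad\Lambda(x,m)=\Lambda(x_0,m_0),
\]
and $(x,m)$ has an exact cut of the form $(\mu w/m(w),e)$.
\end{lem}

\begin{IEEEproof}
We use induction on the dimension. In dimension one, $(w,e_0)=(x_0,m_0)$. The function $\Theta(m)=\mu\log m(w)$ works, because the resulting pairs are the $(\tau x_0,m_0/\tau)$. Now let $\dim K\ge2$, $p_0=x_0-w$ and $h_0=m_0-e_0$.

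\emph{a) A cone of lower dimension.} Let $Q$ be as in lemma~\ref{steady:lem}, and let $W\subset V^*$ be its span. Let $\pi:V\to W^*$ be the restriction map, and let $\bar K\subset W^*$ be the dual cone of $Q$. It is a proper cone of smaller positive dimension, with dual $Q$. By lemma~\ref{steady:lem}, $(\pi p_0,h_0)$ is a pair of $\bar K$. We need two facts, valid for all large $s$:
\begin{equation}\label{large:eq}
\begin{aligned}
 p+sw&\in\intr K&&\text{if }\pi p\in\intr\bar K,\\
 h+a/s&\in\intr K^*&&\text{if }h\in\ri Q,\ a\in V^*,\ a(w)>0 .
\end{aligned}
\end{equation}
If the first failed, unit covectors $a_s\in K^*$ with $a_s(p+sw)\le0$ would accumulate at a nonzero element of $Q$ which is nonpositive at $p$. If the second failed, we would similarly get a nonzero $z\in K$ with $h(z)=0$ and $a(z)\le0$. But $h$ dominates a positive multiple of $h_0$, so $z$ would be on the ray of $w$.

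Consider a cut $(\bar q,\bar e)$, of defect $\bar\delta$, of a pair $(\pi p,h)$ of $\bar K$. Assume that $\bar q$ and $\pi p-\bar q$ are interior to $\bar K$; such cuts are dense among all cuts. By~\eqref{large:eq}, $\bar q=\pi q$ for some $q\in K$. For $a\in\intr K^*$ put
\[
 x^s=p+sw,\qquad m^s=h+a/s .
\]
By~\eqref{large:eq} again, $(q,\bar e)$ is a cut of $(x^s,m^s)$ for large $s$. Its defect is $\bar\delta+a(q)/s$, and $m^s(x^s)\to h(p)+a(w)$. Apply~\eqref{R:eq} to two cuts lifted in this way, let $s\to\infty$, and then let $a\to0$. This shows that $\bar K$ is reciprocal.

\emph{b) A steady function on $\bar K$.} For a pair $(\pi p,h)$ of $\bar K$, and any $a\in V^*$ with $a(w)=\mu$, put
\begin{equation}\label{limit:eq}
 \bar\Lambda(\pi p,h)=\limsup_{s\to\infty}\Lambda(p+sw,\,h+a/s).
\end{equation}
Let $(p',h',a')$ be a second such triple, with $\pi p'\le\kappa\pi p$ and $h'\le\kappa h$, where $\kappa\ge1$. For $\kappa'>\kappa$ and large $s$, \eqref{large:eq} gives
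\[
 p'+sw\le\kappa'(p+sw),\qquad h'+a'/s\le\kappa'(h+a/s).
\]
With $\kappa=1$, this and (S1) show that~\eqref{limit:eq} depends neither on $a$ nor on the lift $p$. With general $\kappa$ they show that $\bar\Lambda$ satisfies (S1). The choice $(p_0,h_0,e_0)$ gives the curve of an exact cut, so
\[
 \bar\Lambda(\pi p_0,h_0)=\Lambda(x_0,m_0).
\]
By (S1), $\bar\Lambda$ is then finite, positive and continuous everywhere. Applying (S2) to the lifted cuts of step~a) proves (S2) for $\bar\Lambda$, with the constant $\mu_0+\mu$.

\emph{c) Construction of $\Theta$.} Apply the induction hypothesis to $\bar K$, $\bar\Lambda$, and any minimal cut of $(\pi p_0,h_0)$. It gives a function $\bar\Theta$ on $\ri Q$. Put
\[
 \Theta(m)=\mu\log m(w)+\Theta_1(m),\qquad
 \Theta_1(m)=\max\{\bar\Theta(h):h\in\ri Q,\ h\le m\}.
\]
The constraint set is nonempty and bounded, and $\bar\Theta\to-\infty$ on the relative boundary of $Q$. So the maximum is attained, and $\Theta_1$ is concave and bounded above on bounded sets.

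Let $m$ tend to a boundary point of $K^*$, which vanishes at some nonzero $z\in K$. If $z$ is on the ray of $w$, then $\log m(w)\to-\infty$. Otherwise the maximizers satisfy $0\le h(z)\le m(z)\to0$. No element of $\ri Q$ vanishes at $z$, so $\Theta_1(m)\to-\infty$. In both cases $\Theta(m)\to-\infty$.

\emph{d) The supergradients.} Let $x$ be a supergradient of $\Theta$ at $m$, and put $q=\mu w/m(w)$. Then $p=x-q$ is a supergradient of $\Theta_1$. Let $h$ be a maximizer for $m$. For $h'\in\ri Q$ and $a\in\intr K^*$,
\[
 \bar\Theta(h')\le\Theta_1(h'+a)\le\bar\Theta(h)+(h'+a-m)(p).
\]
Taking large multiples of $a$ shows that $p\in K$. Taking $h'=h$ and $a\to0$ shows that $e=m-h\in K^*$ vanishes at $p$. Taking $a\to0$ with $h'$ arbitrary then shows that $\pi p$ is a supergradient of $\bar\Theta$ at $h$. By induction,
\[
 \pi p\in\intr\bar K,\qquad h(p)=h_0(p_0),\qquad\bar\Lambda(\pi p,h)=\Lambda(x_0,m_0).
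\]
Every nonzero element of $K^*$ is positive at $w$ or at $p$, so $x\in\intr K$. The cut $(q,e)$ is exact, and $m(x)=h(p)+\mu=m_0(x_0)$. Its curve is $(p+sw,h+a/s)$, with $s=\tau\mu/m(w)$ and $a=\mu e/m(w)$. Here $a(w)=\mu$, and $\Lambda$ is constant along the curve. So~\eqref{limit:eq} gives $\Lambda(x,m)=\bar\Lambda(\pi p,h)=\Lambda(x_0,m_0)$.
\end{IEEEproof}

We conclude with a theorem of Walsh~\cite[Theorem~1.1]{Walsh}. Put $M(x/x')=\inf\{t>0:x\le tx'\}$. \emph{A proper cone $K$ is symmetric if and only if there is a map $\sigma:\intr K\to\intr K$ such that $M(\sigma x/\sigma x')=M(x'/x)$ for all $x,x'$.}

\begin{IEEEproof}[Proof of theorem~\ref{cone:thm}, necessity]
By lemma~\ref{sandwich:lem}, each pair carries an inner product satisfying~\eqref{H:eq}. This property is unchanged when $K$ and $K^*$ are exchanged, and so are $\lambda$ and the cuts. Both cones are thus reciprocal, and each statement below has a dual. A finite concave function on an open convex set has a supergradient at each point. Lemma~\ref{transport:lem} with $\Lambda=\lambda$ therefore gives:
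\begin{itemize}
\item[$(*)$] If $\lambda(x_0,m_0)=1$ and $(w,e_0)$ is a minimal cut of $(x_0,m_0)$, then each $m\in\intr K^*$ belongs to a pair $(x,m)$ with $\lambda(x,m)=1$ and $m(x)=m_0(x_0)$, which has a minimal cut $(w/m(w),e)$.
\end{itemize}

\emph{a) An inversion.} For fixed $m$, minimize $m(x)$ subject to $\lambda(x,m)\ge1$. The constraint says that $m(z)x\ge z$ for all $z\in K$. It defines a nonempty closed subset of $V$ contained in $\intr K$. So the minimum is attained, at a point where $\lambda=1$. By $(*)$ its value $r$ does not depend on $m$. Call a pair \emph{optimal} if $\lambda(x,m)=1$ and $m(x)=r$. Each $m$ belongs to an optimal pair. Since $r$ is the infimum of $m(x)/\lambda(x,m)$ over all pairs, the dual argument shows that each $x$ belongs to one too.

Let $(x,m)$ be optimal. Its minimal cuts $(q,e)$ form a compact set on which $e(x)=1$, and they are the active constraints. Suppose $m$ is not a nonnegative combination of the covectors $e$. By separation, and after adding a small multiple of $x$, there is $v$ with $m(v)<0$ and $e(v)>0$ for all of them. Then $x+\varepsilon v$ is feasible for small $\varepsilon>0$ and has smaller mass, which is impossible. With~\eqref{exact:eq} we obtain
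\begin{equation}\label{resolution:eq}
 m=\sum_i\theta_ie_i,\qquad x=\sum_i\theta_iq_i,\qquad\theta_i>0,
\end{equation}
for some minimal cuts $(q_i,e_i)$. Note that $\sum\theta_i=r$.

Suppose $(x',m)$ is also optimal. Then $e_i(x')\ge e_i(q_i)=1$ and $\sum\theta_ie_i(x')=r$, so $e_i(x')=1$. The $(q_i,e_i)$ are thus exact cuts of $(x',m)$ too, and~\eqref{exact:eq} gives $x'=\sum\theta_iq_i=x$. Together with the dual statement, this shows that the optimal pairs form the graph $x=\iota(m)$ of a bijection $\iota:\intr K^*\to\intr K$. It satisfies $\iota(tm)=\iota(m)/t$.

\emph{b) The minimal cuts generate the cones.} Fix $m$. Let $K_m\subset K$ be the convex cone generated by the vectors $q$ of the minimal cuts of $(\iota(m),m)$. It has a compact base, so it is closed. By $(*)$, it contains the vectors of the minimal cuts of all optimal pairs. By~\eqref{resolution:eq} it contains $\iota(m')$ for every $m'$. Since $\iota$ is onto, $K_m=K$. Dually, the covectors $e$ generate $K^*$. By~\eqref{exact:eq}, the linear map $P$ attached to the pair $(\iota(m),m)$ sends $K^*$ onto $K$.

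\emph{c) The inversion reverses the order.} Suppose $\iota(m)\le\iota(m')$, and let $(q,e)$ be a minimal cut of $(\iota(m'),m')$. Then
\[
 m'(q)=e(q)\le e(\iota(m))\,m(q)\le e(\iota(m'))\,m(q)=m(q).
\]
These vectors $q$ generate $K$, so $m'\le m$. The dual statement is the converse implication. Hence $\iota(m)\le t\,\iota(m')$ if and only if $m'\le tm$. The map $\sigma=\iota\circ P^{-1}$ satisfies the hypothesis of Walsh's theorem, and $K$ is symmetric.
\end{IEEEproof}

\subsection{An explicit invariant observer}\label{method:sec}

For a pair $(x,m)$ put
\begin{equation}\label{canon:eq}
 g_{x,m}(v)=2\int_0^\infty\bigl(N_m(v-tx)+N_m(-v-tx)\bigr)\,dt,\qquad N_m(v)=\max_{0\le a\le m}a(v).
\end{equation}
Suppose $\Phi K\subset K$, $m\circ\Phi\le m$ and $\Phi x\le x'$. If $0\le a\le m$, then $0\le a\circ\Phi\le m$. So $N_m(\pm\Phi v-tx')\le N_m(\pm v-tx)$, and
\begin{equation}\label{mono:eq}
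 g_{x',m}(\Phi v)\le g_{x,m}(v).
\end{equation}
This holds on every cone, but in general~\eqref{canon:eq} is not quadratic in $v$.

Now let $K$ be symmetric, of any dimension. We use the following standard facts~\cite{FarautKoranyi}. The space $V$ is a Euclidean Jordan algebra with unit $\one$. The cone $K$ is its cone of squares, and it is self-dual for $\langle v,v'\rangle=\tr(v\circ v')$. By homogeneity, the algebra can be chosen so that $m=\tr$. Each element has a spectral decomposition $\sum x_j\ee_j$, where the $\ee_j$ are orthogonal idempotents of trace one with sum $\one$ (a Jordan frame). For $z\in\intr K$, the quadratic representation $U_z$ is a self-adjoint automorphism of $K$ whose eigenvalues are products $z_iz_j$. For matrices, $U_zv=zvz$. The derivative of $z\mapsto z^{-1}$ is $-U_z^{-1}$. Finally, $U_z$ preserves the rank and is joined to the identity by the path $U_{z^t}$, so it preserves the number of positive eigenvalues.

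The next lemma is the Jordan algebra form of Frenkel's integral formula~\cite{Frenkel}. For matrices, the resulting monotonicity of the relative entropy under positive maps is due to~\cite{MHR}. We include a proof which covers all symmetric cones.

\begin{lem}\label{hess:lem}
If $K$ is symmetric, then $g_{x,m}$ is the Hessian of $\psi(x)=\tr(x\log x-x)$, and $g_{x,m}(v)\ge\langle v,v\rangle/\tr x$.
\end{lem}

\begin{IEEEproof}
The gradient of $\psi$ is $\log x=\int_0^\infty\bigl((1+s)^{-1}\one-(x+s\one)^{-1}\bigr)ds$. Hence
\[
 D^2\psi(x)(v,v)=\int_0^\infty\langle v,U_{x+s\one}^{-1}v\rangle\,ds=\int_0^\infty\sum_jt_j(s)^2\,ds,
\]
where the $t_j(s)$ are the eigenvalues of $U_{(x+s\one)^{-1/2}}v$. The first integrand is at least $\langle v,v\rangle/(\tr x+s)^2$, which gives the lower bound.

For $t>0$, let $k(s,t)$ be the number of $j$ with $t_j(s)>t$. Applying $U_{(x+s\one)^{1/2}}$ shows that $k(s,t)$ is the number of positive eigenvalues of $v-tx-ts\one$. This is the number of eigenvalues of $v-tx$ which exceed $ts$. Therefore $\int_0^\infty t\,k(s,t)\,ds=\tr(v-tx)_+=N_m(v-tx)$, and
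\[
 \int_0^\infty\sum_j\bigl(t_j(s)_+\bigr)^2ds=\int_0^\infty\!\!\int_0^\infty2t\,k(s,t)\,dt\,ds=2\int_0^\infty N_m(v-tx)\,dt .
\]
Add the same identity for $-v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem~\ref{cone:thm}, sufficiency]
By lemma~\ref{hess:lem}, $g_{x,m}$ is a smooth Riemannian metric. By~\eqref{mono:eq} it is non-expansive for $\Sigma_m$. Theorem~\ref{metric:thm} applies.
\end{IEEEproof}

Let $P_{x,m}$ be the inverse of $g_{x,m}$. For a vector output $y=Cx\in\RR^p$, the observer~\eqref{grad:eq} becomes
\begin{equation}\label{obs:eq}
 \dotex\hat x=A\hat x+b+\gamma\,P_{\hat x,m}\,C^T(y-C\hat x),\qquad\gamma>0 .
\end{equation}
Formula~\eqref{canon:eq} uses only the cone and the mass functional. So~\eqref{obs:eq} is invariant in the sense of~\cite{BMR} under every automorphism $\varphi$ of $K$, acting by
\[
 x\mapsto\varphi x,\qquad(A,b,C,m)\mapsto(\varphi A\varphi^{-1},\varphi b,C\varphi^{-1},m\circ\varphi^{-1}),\qquad y\mapsto y .
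\]

\subsection{Invariant error and global convergence}

We measure the estimation error by the relative entropy
\[
 D(x,\hat x)=\int_0^1(1-s)\,g_{\hat x+s(x-\hat x),m}(x-\hat x)\,ds,
\]
which is invariant under the same action. If $\hat x=\sum\hat x_j\ee_j$, Taylor's formula and lemma~\ref{hess:lem} give
\begin{equation}\label{D:eq}
 D(x,\hat x)=\psi(x)+\sum_j\bigl(\hat x_j-\langle x,\ee_j\rangle\log\hat x_j\bigr).
\end{equation}
Thus $D$ is nonnegative and continuous on $K\times\intr K$. Bounds on $x$ and on $D$ give a bound on $\hat x$. If moreover $x$ stays in a compact subset of $\intr K$, so does $\hat x$.

We call $(A(t),C(t))$ \emph{detectable} if $A-HC$ is uniformly exponentially stable for some bounded $H(t)$. Uniform complete observability implies this property. The observer does not use $H$.

\begin{thm}\label{global:thm}
Let $K$ be symmetric. Let $(A(t),b(t))\in\UU_m$ and $C(t)$ be bounded and piecewise continuous. Let $x(t)\in K$ solve $\dotex x=Ax+b$, and let $y=Cx+\zeta$ with a piecewise continuous noise $\zeta$. For every $\gamma>0$ and every $\hat x(0)\in\intr K$:
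\begin{itemize}
\item[(i)] the solution of~\eqref{obs:eq} exists for all $t\ge0$, stays in $\intr K$, and satisfies
\begin{equation}\label{diss:eq}
 D(x(t),\hat x(t))+\frac\gamma2\int_0^t|C(\hat x-x)|^2\le D(x(0),\hat x(0))+\frac\gamma2\int_0^t|\zeta|^2;
\end{equation}
\item[(ii)] if $(A,C)$ is detectable, $x$ is bounded and $\zeta\in L^2$, then $\hat x-x\to0$;
\item[(iii)] if in addition $\zeta=0$ and $x$ stays in a compact subset of $\intr K$, the convergence is exponential.
\end{itemize}
\end{thm}

\begin{IEEEproof}
(i) Put $\eta=\hat x-x$. Suppose first that $x(0)$ is interior. Then $x(t)$ remains interior, since the transition maps of $A$ are invertible and preserve $K$. By~\eqref{mono:eq}, the flow of any $(A,b)\in\UU_m$, applied to both arguments, does not increase $D$. The derivative of $D$ with respect to $\hat x$ is $g_{\hat x,m}(\eta,\cdot)$. Hence
\[
 \dotex D(x,\hat x)\le\gamma\,(C\eta)^T(\zeta-C\eta)\le\frac\gamma2\bigl(|\zeta|^2-|C\eta|^2\bigr).
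\]
By~\eqref{D:eq}, on bounded intervals $\hat x$ stays in a compact subset of $\intr K$. This proves (i) in this case. If $x(0)$ is on the boundary, apply the result to the trajectory $x^\varepsilon$ starting at $x(0)+\varepsilon\one$, with the noise $y-Cx^\varepsilon$. The observer solution does not depend on $\varepsilon$, and we let $\varepsilon\to0$.

(ii) By~\eqref{diss:eq}, $C\eta\in L^2$ and $D$ is bounded. So $\hat x$ is bounded, and so is $P_{\hat x,m}$ by lemma~\ref{hess:lem}. The equation
\[
 \dotex\eta=(A-HC)\eta+HC\eta+\gamma P_{\hat x,m}C^T(\zeta-C\eta)
\]
is then a uniformly exponentially stable system with an $L^2$ input. Hence $\eta\to0$.

(iii) Both $x$ and $\hat x$ now stay in a compact convex subset of $\intr K$, on which $D$ is comparable to $|\eta|^2$. The last equation and~\eqref{diss:eq}, both started at time $t$, give $\int_t^\infty D\le kD(t)$ with $k$ independent of $t$. Since $D$ is nonincreasing, $D(t+2k)\le D(t)/2$.
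\end{IEEEproof}

\subsection{Convergence determines the gain}

\begin{thm}\label{unique:thm}
Let $K$ be symmetric and $n\ge3$. Suppose that
\[
 \dotex\hat x=A\hat x+b+L(\hat x,c)\bigl(y-c(\hat x)\bigr)
\]
is a universal observer for $\Sigma_m$. If $K$ is not an orthant, assume also the following global property: when $A=0$, $b=0$, and $c(t)$ is periodic and piecewise constant with values spanning $V^*$, every solution which stays in $\intr K$ converges to the true state. Then for every $x\in\intr K$ and $c\ne0$, the gain $L(x,c)$ is a positive multiple of $P_{x,m}\,c$.
\end{thm}

The observer~\eqref{obs:eq} satisfies these hypotheses. Step b) below follows Carath\'eodory's derivation of the entropy in thermodynamics.

\begin{IEEEproof}
Let $g$ and $P$ be given by lemma~\ref{sandwich:lem}. It suffices to show that $g$ is the Hessian of $\psi$.

\emph{a) Diagonal directions and smoothness.} If $z=\sum z_j\ee_j$ is interior, then $(z_j\ee_j,\langle\ee_j,\cdot\rangle)$ is an exact cut of $(z,m)$. By~\eqref{exact:eq},
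\begin{equation}\label{diag:eq}
 g_z(\ee_j,\cdot)=\langle\ee_j,\cdot\rangle/z_j .
\end{equation}
On an orthant this determines $g$, and the proof is complete. In general, choose a basis $c_i$ of $V^*$ with sum $m$. We have $P_zc_i=\kappa_i(z)L(z,c_i)$, and the vectors $L(z,c_i)$ are smooth and independent. The equation $\sum\kappa_i(z)L(z,c_i)=z$ shows that the $\kappa_i$ are smooth. So $g$ is smooth.

\emph{b) Integrability.} Fix the true state $x\in\intr K$, and consider the one-form $\omega_z=g_z(x-z,\cdot)$ for $z\ne x$. We claim that $\omega\wedge d\omega=0$. If not, the distribution $\ker\omega$ is bracket generating on a connected open set $O\subset\intr K\setminus\{x\}$.

With the system at rest, the observer follows the vector fields $X_c(z)=c(x-z)L(z,c)$. At a point $z$, their directions fill the half-space $\omega_z>0$. A nonvanishing vector field tangent to $\ker\omega$ is therefore, near each point, arbitrarily close to a constant positive multiple of some $X_c$. By compactness and Gronwall's lemma, its integral curves are limits of concatenations of forward orbits of the $X_c$. By Chow's theorem, the observer can thus be steered within $O$ from any point to any nonempty open subset.

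Fix $z_0\in O$. The $X_c(z_0)$ span $V$, so the points which can be steered to $z_0$ contain a nonempty open set $O'\subset O$: compose the backward flows of $n$ independent fields. Starting at $z_0$, use $n$ independent sensors for a short time each, then steer into $O'$, then return to $z_0$. Repeating this schedule gives a periodic solution which avoids $x$. This contradicts the global hypothesis.

\emph{c) The metric is a Hessian.} At a point $z$, define a skew bilinear map $B$ by
\[
 g(B(v,v'),w)=(\partial_vg)(v',w)-(\partial_{v'}g)(v,w).
\]
Then $d\omega(v,v')=g(B(v,v'),x-z)$. By step b), this vanishes whenever $v$ and $v'$ are orthogonal to $x-z$. The direction of $x-z$ is arbitrary, so $B(v,v')$ lies in the span of $v$ and $v'$. For $v\ne0$, the map $B(v,\cdot)$ therefore induces a scalar $\alpha(v)$ on $V/\RR v$. Since $\alpha(v)=\tr B(v,\cdot)/(n-1)$, the function $\alpha$ is linear, and
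\[
 B(v,v')=\alpha(v)v'-\alpha(v')v .
\]
By~\eqref{exact:eq}, $g_z(v,z)=m(v)$. Differentiating in $z$ gives $g(B(v,v'),z)=0$, so $\alpha$ is a multiple of $m$. By~\eqref{diag:eq}, $B(\ee_1,\ee_2)=0$ for two elements of a Jordan frame of $z$. Hence $\alpha=0$ and $B=0$.

By the Poincar\'e lemma, $g_z(v,w)=\langle D\ell(z)v,w\rangle$ for some map $\ell:\intr K\to V$. Integrating~\eqref{diag:eq} from $\one$ to $z$, within the span of a Jordan frame of $z$, gives $\ell(z)-\ell(\one)=\log z$. So $g$ is the Hessian of $\psi$.
\end{IEEEproof}

\section{Examples}\label{examples:sec}

\subsection{The car and its trailer}

Take the speed and the turning rate as inputs of the non-holonomic car. Its vector fields $\cos\theta\,\partial_x+\sin\theta\,\partial_y$ and $\partial_\theta$ generate the right translations of $SE(2)$. This action is free and transitive, so by theorem~\ref{driftless:thm} the car has a universal observer.

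Now attach a trailer of unit length and heading $\phi$:
\[
 f_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y+\sin(\theta-\phi)\,\partial_\phi,\qquad f_2=\partial_\theta .
\]
With $f_3=[f_2,f_1]$ one finds
\[
 [f_1,f_3]=\partial_\phi,\qquad[\partial_\phi,f_3]=\sin(\theta-\phi)\,\partial_\phi .
\]
The first identity shows that the system is controllable. The last field vanishes where $\phi=\theta$, and its linearization there has the eigenvalue $-1$. It cannot belong to the Lie algebra of a compact stabilizer. So the car with a trailer has no universal memoryless observer, invariant or not.

\subsection{A reactor with first-order reactions}

\paragraph{Model}
Let $X\in\RR^n_+$ be the concentrations and $T$ the measured temperature, with
\begin{equation}\label{reactor:eq}
 \dotex X=A(t)X+b(t),\qquad\dotex T=c(t)X+v(t).
\end{equation}
The off-diagonal entries of $A$ are nonnegative, $\sum_im_iA_{ij}\le0$ for some molar masses $m_i>0$, and $b\ge0$. The rates in $A$ and the heat release $c$ may depend on $T(t)$, for instance through Arrhenius laws. The reactor of~\cite{BMR}, on the invariant domain $0<X<X^{in}$, is the case $n=2$ with concentrations $X$ and $X^{in}-X$ and with $m=(1,1)$.

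\paragraph{Invariant observer}
Formula~\eqref{canon:eq} gives $P_{X,m}=\operatorname{diag}(X_i/m_i)$. The symmetries include an independent change of unit for each species. For $n\ge3$ and directly measured outputs, theorem~\ref{unique:thm} shows that this form of gain is forced by local convergence. To avoid differentiating $T$ we estimate it too, as in~\cite{BMR}:
\begin{equation}\label{reactorobs:eq}
\begin{aligned}
 \dotex\hat X_i&=(A\hat X+b)_i+\beta\,\frac{c_i\hat X_i}{m_i}\,(T-\hat T),\\
 \dotex\hat T&=c\hat X+v+\kappa\,(T-\hat T).
\end{aligned}
\end{equation}

\paragraph{Convergence}
As in the proof of theorem~\ref{global:thm},
\[
 \dotex\Bigl(D(X,\hat X)+\frac\beta2(T-\hat T)^2\Bigr)\le-\beta\kappa\,(T-\hat T)^2 .
\]
If $X$ is positive and bounded, \eqref{D:eq} shows that $\hat X$ exists for all times and is positive and bounded. Moreover $T-\hat T\in L^2$, so both correction terms are in $L^2$. The argument of theorem~\ref{global:thm}(ii) then proves the following result.

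\begin{thm}
Assume that the coefficients of~\eqref{reactor:eq} are bounded and piecewise continuous, that $X(t)$ is positive and bounded, and that~\eqref{reactor:eq} is detectable from $T$. For all $\beta,\kappa>0$, all positive $\hat X(0)$ and all $\hat T(0)$, the observer~\eqref{reactorobs:eq} keeps $\hat X$ positive, and $(\hat X-X,\hat T-T)\to0$.
\end{thm}

\paragraph{Other constraints}
Suppose that $k\ge2$ quantities are each bounded by a common capacity $x_0$. The natural cone is then $\{0\le x_i\le x_0,\ i=1,\dots,k\}$. A polyhedral symmetric cone is linearly an orthant, and this one is not. By theorem~\ref{cone:thm}, for some mass functional it has no universal observer.

\subsection{An open quantum system}

Let $K$ be the cone of positive semidefinite Hermitian $d\times d$ matrices, and let $m=\tr$. Every Lindblad generator $\mathcal L_t$ preserves $K$ and $m$, whatever the time-dependent controls. Suppose that expectation values $y_j=\tr(C_j\rho)$ are measured on an ensemble, without back-action. The observer~\eqref{obs:eq} reads
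\[
 \dotex\hat\rho=\mathcal L_t\hat\rho+\gamma\sum_j\bigl(y_j-\tr(C_j\hat\rho)\bigr)\int_0^1\hat\rho^{\,s}\,C_j\,\hat\rho^{\,1-s}\,ds .
\]
The known trace can be included as the output $C_0=I$, $y_0=1$. Density matrices are bounded. So if the coefficients are bounded and piecewise continuous and the system is detectable, theorem~\ref{global:thm} shows that every positive definite initial estimate stays positive definite and converges to $\rho(t)$. This includes pure states. The observer has $d^2$ real states, whereas a Kalman filter needs $d^2(d^2+1)/2$ more.

A small change of the cone destroys this property. The real positive semidefinite $3\times3$ matrices with a zero $(2,3)$ entry form Vinberg's cone, which is homogeneous but not self-dual~\cite{Vinberg}. A group acts simply transitively on its interior, so the method of~\cite{BMR} provides invariant pre-observers. Its dual cone is homogeneous too, so all the systems $\Sigma_m$ are isomorphic. By theorem~\ref{cone:thm}, none of them has a universal observer.

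\section{Conclusion}

For controllable driftless systems with complete fields and for positive linear systems, in dimension at least three, universal memoryless observers have been characterized by symmetry. In these two classes the expectations of~\cite{BMR} take the following precise form.
\begin{itemize}
\item The amount of symmetry needed is a transitive action with compact stabilizers in the first class, and a homogeneous self-dual cone in the second. It is also necessary, even for observers which are not required to be invariant.
\item On a symmetric cone, the invariant observer~\eqref{obs:eq} preserves positivity and converges globally along all bounded detectable trajectories, for any positive gain.
\item On a cone, no gain independent of the estimate is universal, even though universality asks only for local convergence.
\end{itemize}
The necessity proofs use pauses and a full family of sensors, so they do not cover the inertial navigation example of~\cite{BMR}. For driftless systems we have proved local convergence only. Finally, we do not know whether, on a cone which is not homogeneous, a universal observer can exist for one particular mass functional.

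\end{document}
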